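# How Many Scalings Does the Langevin Algorithm Need in its Transient Phase?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen, Roberts and Rosenthal found that the Metropolis-adjusted Langevin algorithm, started at the mode of a $d$-dimensional Gaussian, has a transient phase on the time scale $d^{1/2}$. They recommended alternating two proposal variances. We determine what such hybrid strategies can achieve for strongly log-concave targets of fixed condition number, as $d\to\infty$. With $k$ distinct variances, the best worst-case convergence time from the mode is $d^{\gamma_k}$ up to powers of $\log d$, where $\gamma_k=2^{k-1}/(2^k-1)$. Two variances therefore give $d^{2/3}$, and about $\log_2\log d$ variances are necessary and sufficient for $d^{1/2}$. The lower bound uses one smooth target in each dimension, and allows the variances to be chosen adaptively. The upper bound is attained by a fixed lazy mixture of ordinary Langevin updates, without a warm start.

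## 1. Introduction.

For smooth product targets in stationarity, the proposal variance of the Metropolis-adjusted Langevin algorithm should be of order $d^{-1/3}$ (Roberts and Rosenthal, 1998). Christensen, Roberts and Rosenthal (2005), hereafter CRR, showed that this choice fails at the mode of a Gaussian target, while variance $d^{-1/2}$ carries the chain towards equilibrium on the time scale $d^{1/2}$. They also proved that the smaller variance leaves the mode of any fixed smooth product target. Their advice was to alternate the two variances, or to mix Langevin and random-walk updates. The transient phase was studied further by Jourdain, Lelièvre and Miasojedow (2014) and by Kuntz, Ottobre and Stuart (2018). Both hybrids were taken up by Durmus, Roberts, Vilmart and Zygalakis (2017).

This paper asks how far that advice can be carried. We take as test class the strongly log-concave targets with Lipschitz gradient and fixed condition number. Logarithmic factors are omitted in this introduction.

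For one variance, this class is well understood. From a warm start the mixing time is $d^{1/2}$ (Chewi *et al.*, 2021; Wu, Schmidler and Chen, 2022). From the usual Gaussian cold start the published bound is $d$ (Chen, Dwivedi, Wainwright and Yu, 2020). Lee, Shen and Tian (2021) showed that for each variance there are a target and a starting distribution which require $d$ iterations. Their target is built to defeat that variance, and their result does not cover hybrids.

Less is known about several variances. Grazzi, Livingstone and Riou-Durand (2026) proved that randomising the variance makes the algorithm robust to tuning. Qin (2026) obtained a spectral gap of order $d^{-1/2}$ for a uniformly distributed variance. The resulting mixing bound carries the logarithm of the initial $L^2$ distance, which can be of order $d$ for a cold start. One can also avoid the transient phase by first running an unadjusted algorithm (Altschuler and Chewi, 2024), or use a different sampler (Chen, Chewi, Rakhlin and Zhang, 2026). Our subject is the Metropolis-adjusted chain itself.

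We show that with $k$ variances, the optimal worst-case convergence time from the mode is $d^{\gamma_k}$, where
$$\gamma_k=\frac{2^{k-1}}{2^k-1}=\frac1{2-2^{1-k}}\,.$$

| $k$ | optimal variances | convergence time |
|---|---|---|
| 1 | $d^{-1}$ | $d$ |
| 2 | $d^{-1},\ d^{-2/3}$ | $d^{2/3}$ |
| 3 | $d^{-1},\ d^{-5/7},\ d^{-4/7}$ | $d^{4/7}$ |
| 4 | $d^{-1},\ d^{-11/15},\ d^{-3/5},\ d^{-8/15}$ | $d^{8/15}$ |

The lower bound is Theorem 4. Its target is spherically symmetric, does not depend on $k$ or on the variances, and has a log density whose derivatives of each order $p\ge2$ are bounded uniformly in $d$. The variances may be tuned to the target and adapted during the run, and random-walk updates may be mixed in.

The upper bound is Theorem 11. It assumes nothing beyond the bounds on the Hessian. We know of no published bound which is sublinear in $d$ over this class, from a point start, for a chain made only of Metropolis-adjusted Langevin updates.

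Several ingredients come from elsewhere. Comparing the proposal with the Langevin diffusion follows Chewi *et al.* (2021). We use the forward–backward martingale decomposition of Lyons and Zheng (1988) out of equilibrium. Qin (2026) used it in stationarity, and also used small variances to handle regions where large ones are rejected. We represent a conditioned diffusion by a drift of finite energy, as in Föllmer (1985), and our last step is a spectral profile argument (Goel, Montenegro and Tetali, 2006). The numbers $\gamma_k$ arise from a similar recursion in batched bandit problems (Perchet, Rigollet, Chassang and Snowberg, 2016).

## 2. Definitions.

Fix $m\in(0,1)$. Let $\mathcal V_m$ be the set of $C^2$ functions $V$ on $\mathbf R^d$ such that
$$V(0)=0,\qquad \nabla V(0)=0,\qquad mI_d\preceq\nabla^2V\preceq I_d .$$
The target is $\pi\propto e^{-V}$, with mode at the origin.

The random-walk proposal with variance $h$ is $\mathrm{MVN}(x,hI_d)$. The Langevin proposal is $Q_h(x,\cdot)=\mathrm{MVN}(x-\frac h2\nabla V(x),hI_d)$, with density $q_h(x,\cdot)$. A Langevin proposal $y$ is accepted with probability $\min\{1,e^{A_h(x,y)}\}$, where
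$$A_h(x,y)=V(x)-V(y)+\tfrac12\langle y-x,\nabla V(x)+\nabla V(y)\rangle+\tfrac h8\big(\|\nabla V(x)\|^2-\|\nabla V(y)\|^2\big). \tag{1}$$
We write $P_h$ for the resulting kernel, and $p_h=q_h\min\{1,e^{A_h}\}$ for the density of its accepted moves.

A *strategy* generates $X_0,X_1,\ldots$ as follows. At each iteration it either stays put, or selects a variance and one of the two proposal types. The selection may depend on $V$, on the whole past, and on extra randomness. It then performs the ordinary Metropolis–Hastings update for that proposal, with fresh random numbers. A *$k$-scale strategy* is one whose accepted proposals, on each run, have at most $k$ distinct variances. These need not be fixed in advance. We allow $k=\infty$, and set $\gamma_\infty=1/2$.

Throughout, $L=\log d$. **All results are for $d\ge d_0$, where $d_0$ depends only on $m$** unless stated otherwise. The letters $C,c$ denote positive absolute constants, and $\zeta$ denotes a quantity of the form $Ce^{-cL^2}$. These may change from line to line. Proofs are in the appendix.

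## 3. A Spherically Symmetric Example.

Let $\pi_*\propto e^{-V_*}$, where
$$V_*(x)=F(\|x\|^2/2),\qquad F(0)=0,\qquad F'(v)=m+(1-m)(1+v)^{-1/L}. \tag{2}$$
This resembles a Gaussian whose precision falls slightly each time the distance from the mode doubles. By the usual measures it is an easy target.

**Lemma 1.** *We have $V_*\in\mathcal V_m$. For each $p\ge2$, the $p$-th derivatives of $V_*$ along unit vectors are bounded by a constant depending only on $p$. Also $\pi_*(\|x\|^2\le d/4)\le e^{-cd}$.*

The slow change in precision nevertheless restricts the usable variances at every distance from the mode.

**Lemma 2.** *Let the target be $\pi_*$, let $K=256e/(1-m)$, and let $\|x\|^2\le d/4$. A proposal from $x$ with variance $h$ is accepted with probability at most $d^{-3}$ if either*

*(a) it is a random-walk proposal and $hd\ge KL^2$, or*

*(b) it is a Langevin proposal and $(hd)^2\ge KL^2(\|x\|^2+hd)$.*

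Thus at $\|x\|^2=td$, with $1/d\le t\le1/4$, variances much above $\sqrt{t/d}$ are rejected. This threshold moves from $d^{-1}$ near the mode to the CRR value $d^{-1/2}$ at distance of order $\sqrt d$.

## 4. Lower bound for hybrid strategies.

Let $T_n$ be the sum of the variances of the proposals accepted in the first $n$ iterations. This controls how far any strategy can travel.

**Lemma 3.** *Let $V\in\mathcal V_m$, and consider any strategy. With probability at least $1-d^{-2}$, every $n\le d^{3/2}$ such that no variance above $1$ has been accepted by time $n$ satisfies*
$$\|X_n\|^2\le2\|X_0\|^2+(32Ln+4d)\,T_n .$$

Ignoring logarithms, Lemmas 2 and 3 say that $N$ iterations at variance $h$ unlock variances no larger than $\sqrt{Nh/d}$. The first variance is at most $1/d$, and the last must be at least $1/N$. This recursion gives the first main result.

**Theorem 4.** *There is $c_m>0$, depending only on $m$, such that the following holds for all $1\le k\le\infty$. Every $k$-scale strategy for $\pi_*$, started at $X_0=0$, satisfies*
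$$\|\mathrm{Law}(X_n)-\pi_*\|_{TV}\ge1-1/d\qquad\text{for all } n\le c_m\,(d/L^2)^{\gamma_k}.$$

The proof counts only accepted variances which exceed all earlier accepted ones. So the theorem also covers any adaptive scheme that raises its largest accepted variance at most $k-1$ times.

The particular hybrids of CRR are slower still on this target.

**Corollary 5.** *Fix $\ell>0$. Consider a strategy for $\pi_*$, started at $0$, whose Langevin variances are all at least $\ell^2d^{-1/2}$. There are $c'>0$ and $d_0$, depending on $m$ and $\ell$, such that for $d\ge d_0$:*

*(a) If it makes no random-walk proposals, then with probability at least $1-1/d$ it stays at $0$ for $\exp(c'\sqrt d/L)$ iterations.*

*(b) Whatever random-walk proposals it makes, $\|\mathrm{Law}(X_n)-\pi_*\|_{TV}\ge1-1/d$ for all $n\le c'd/L^4$.*

## 5. A hybrid algorithm which attains the bound.

Let $1\le k\le\lceil\log_2L\rceil$ and $\Lambda=d^{\gamma_k}$. Define
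$$h_j=\frac{\Lambda^{1-2^{1-j}}}{dL}\quad(1\le j\le k),\qquad \bar P=\frac12\,\mathrm{Id}+\frac1{2k}\sum_{j=1}^kP_{h_j}. \tag{3}$$
The kernel $\bar P$ is reversible for $\pi$ and involves no adaptation. Its variances increase with $j$, satisfy $h_j\ge1/d$ for $j\ge2$, and obey
$$h_1=\frac1{dL},\qquad h_k=\frac1{\Lambda L}\le\frac{1}{L\sqrt d},\qquad \frac{d\,h_{j+1}^2}{h_j}=\frac\Lambda L,\qquad \frac{d\,h_{j+1}^3}{h_j}\le\frac1{L^2}. \tag{4}$$

For a general target, the states where a given variance is rejected need not lie near the mode. The accept/reject step might also steer the chain towards them. We therefore bound how often the chain can visit such states, wherever they are.

In Lemmas 6–10 we assume that $V\in\mathcal V_m$ is smooth, with bounded derivatives of every order $p\ge2$. No constant depends on these extra bounds, and the assumption is removed in Theorem 11.

Consider the Langevin diffusion
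$$dY_t=-\tfrac12\nabla V(Y_t)\,dt+dB_t .$$
Let $S_t$ be its semigroup, $s_t$ its transition density, and $\mathbf S_\nu$ its path law from initial distribution $\nu$. Put $\mathbb B=\{\|x\|\le d^{3/4}\}$ and
$$\beta_h(x)=\mathbf 1_{\mathbb B}(x)\;S_h\big(x,\{y:\ p_h(x,y)<e^{-2}s_h(x,y)\}\big).$$
From $x\in\mathbb B$, the kernel $P_h$ accepts with probability at least $e^{-2}(1-\beta_h(x))$.

**Lemma 6.** *Let $0<h\le1/(L\sqrt d)$ and $x\in\mathbb B$. Then*

*(a) $\int q_h(x,y)^2/s_h(x,y)\,dy\le2$;*

*(b) $\beta_h(x)\le\mathbf S_x(A_h(x,Y_h)<-1)+\zeta$;*

*(c) if $h\le1/(dL)$, then $\beta_h(x)\le\zeta$.*

Call a function *regular* if it is bounded above, is bounded below by a positive constant, and has bounded derivatives of all orders. For a probability density $f$ with respect to $\pi$, write
$$\mathrm{Ent}(f)=\int f\log f\,d\pi,\qquad \mathcal I(f)=\int f\,\|\nabla\log f\|^2\,d\pi .$$
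The next lemma is the key estimate. It says that frequent rejection requires the Fisher information $\mathcal I$ to be either very large or falling quickly.

**Lemma 7.** *Let $1/d\le h\le1/(L\sqrt d)$. For every regular density $f$, the function $t\mapsto\mathcal I(S_tf)$ is non-increasing, and every probability measure $\mu$ satisfies*
$$\int\beta_h\,d\mu\le C\Big\{h^2\mathcal I(f)+h^3d\,[\mathcal I(f)-\mathcal I(S_hf)]+hd\;\mathcal W_2^2(\mu,f\pi)\Big\}+\zeta ,$$
*where $\mathcal W_2$ is the quadratic Wasserstein distance.*

Neither situation can last long, even when the diffusion is conditioned on a very unlikely event.

**Lemma 8.** *Let $1/d\le h\le1/(L\sqrt d)$ and $0<h'\le h$. Let $\nu\le e^H\pi$ be a probability measure, and let $0\le t_1<\cdots<t_n$ have gaps of at least $h'$. If*
$$\mathbf S_\nu\big(\beta_h(Y_{t_i})>1/2\text{ for all }i\big)=e^{-J},$$
*then $n\le C\,(h^2/h')\,(d+H+hdJ)$.*

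This bound is strong enough to survive a union bound over all patterns of acceptances and rejections. That is how we pass from the diffusion to the algorithm. Set $N=\lceil\Lambda L^3\rceil$.

**Lemma 9.** *If $\|x_0\|^2\le dL$, then $\bar P^N(x_0,\cdot)$ is within $2d^{-2}$ in total variation of a probability measure $\mu\le e^{9N}\pi$.*

**Lemma 10.** *If $\mu\le e^{9N}\pi$ is a probability measure, then $\|\mu\bar P^n-\pi\|_{TV}\le1/(2d)$ for all $n\ge C^k\Lambda L^3$.*

These two lemmas give the second main result.

**Theorem 11.** *Let $1\le k\le\lceil\log_2\log d\rceil$. For every $V\in\mathcal V_m$ and every $x_0$ with $\|x_0\|^2\le d\log d$, the kernel (3) satisfies*
$$\|\bar P^n(x_0,\cdot)-\pi\|_{TV}\le1/d\qquad\text{for all } n\ge C^k\,d^{\gamma_k}\log^3d .$$

In this range $C^k$ is at most a fixed power of $\log d$. Moreover,
$$d^{\gamma_k}=\sqrt d\,\exp\big(L/(2^{k+1}-2)\big), \tag{5}$$
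which is at most $e\sqrt d$ when $k=\lceil\log_2L\rceil$. Larger $k$ can reuse that kernel. Hence Theorems 4 and 11 match for every $k$, up to a fixed power of $\log d$.

**Corollary 12.** *Let $A$ be any sufficiently large constant. Let $k(d)$ be the least $k$ such that every $V\in\mathcal V_m$ has a $k$-scale strategy which, from the mode, reaches total variation distance $1/2$ within $\sqrt d\,\log^Ad$ iterations. Then $k(d)\sim\log_2\log d$ as $d\to\infty$.*

## 6. Discussion.

The exponent $1/2$ found by CRR for Gaussian targets is attainable over the whole class $\mathcal V_m$, and no strategy improves it in the worst case. It cannot be attained with a bounded number of variances. The number required grows very slowly, however, and the variances in (3) are far fewer than a geometric grid from $d^{-1}$ to $d^{-1/2}$ would contain.

There is no conflict with Theorem 7 of CRR, which concerns products of one fixed density. CRR also expected their Gaussian limits to have analogues for suitably smooth spherically symmetric targets. Corollary 5 shows that dimension-free bounds on the derivatives of order $p\ge2$ are not enough for this, even with condition number close to $1$.

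Our results have some limits. The lower bound is for a start at the mode, and we make no such claim for dispersed starts. It does not cover algorithms which alter the proposal mean, precondition, or put the choice of variance into the acceptance ratio. The upper bound is for a lazy random mixture, whose variances assume that an upper bound on the Hessian is known. We have not determined the correct powers of $\log d$, or the dependence on a growing condition number.

## 7. Appendix: Proofs of Results.

**Proof of Lemma 1.** Put $a=1/L\le1/2$ and $v=\|x\|^2/2$. The eigenvalues of $\nabla^2V_*(x)$ are $F'(v)$ and
$$F'(v)+2vF''(v)=m+(1-m)(1+v)^{-a}\Big(1-\frac{2av}{1+v}\Big).$$
Both lie in $[m,1]$.

For a unit vector $u$, put $\tau=t/\sqrt{1+v}$. Then $1+\|x+tu\|^2/2=(1+v)(1+b\tau+\tau^2/2)$ with $|b|\le\sqrt2$. So the $p$-th derivative of $(1+\|x+tu\|^2/2)^{1-a}$ at $t=0$ is at most $C_p(1+v)^{1-a-p/2}$ in absolute value. This is bounded for $p\ge2$.

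Finally, $v-F(v)$ is non-decreasing. Hence under $\pi_*$ the variable $\|x\|^2$ stochastically dominates a $\chi^2_d$ variable. ∎

**Proof of Lemma 2.** In both cases $hd\ge KL^2$. Write the proposal as $y=\rho x+\sqrt hZ$ with $Z$ standard normal, and put
$$v=\|x\|^2/2,\quad v'=\|y\|^2/2,\quad\lambda=F'(v),\quad\lambda'=F'(v').$$
Here $\rho=1$ in case (a), and $\rho=1-h\lambda/2$ in case (b). Let $\xi$ be the component of $Z$ along $x$ (along any fixed direction if $x=0$), and let $Z^\perp$ be the rest. Outside an event of probability $2d^{-4}+e^{-cd}$ we have $\xi^2\le8L$ and $\|Z^\perp\|^2\ge7d/8$. It suffices to show that the log acceptance ratio is then at most $-4L$.

We have $\|y\|^2=(\rho\|x\|+\sqrt h\xi)^2+h\|Z^\perp\|^2$. If $h>1$, then $\|y\|^2-\|x\|^2\ge7hd/8-d/4$. If $h\le1$, then $1-h\le\rho^2\le1$, so
$$\|y\|^2-\|x\|^2\ge-hd/4-\sqrt{8Lhd}+7hd/8 .$$
Either way $v'-v\ge hd/4$. In case (a) the log ratio is $F(v)-F(v')\le-mhd/4\le-4L$.

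In case (b), substitute $\nabla V_*(x)=\lambda x$ and $\nabla V_*(y)=\lambda'y$ into (1), and use
$$\tfrac12\langle y-x,\lambda x+\lambda'y\rangle=\lambda'(v'-v)+\tfrac12(\lambda-\lambda')\big(\sqrt h\|x\|\xi-h\lambda v\big).$$
With $w=\frac12(\lambda-\lambda')\sqrt h\|x\|$, this gives the identity
$$A_h(x,y)=-\int_v^{v'}(u-v)|F''(u)|\,du-\frac h4\lambda'^2(v'-v)+w\xi-\frac{w^2}2 . \tag{6}$$
The last two terms sum to at most $\xi^2/2\le4L$. If $h>1$, the second term is at most $-m^2d/16\le-8L$.

If $h\le1$, then for $v\le u\le v+hd/4$ we have both $1+u\le d$ and $1+u\le\|x\|^2+hd$. Hence $|F''(u)|\ge(1-m)/\{eL(\|x\|^2+hd)\}$ on this interval. The integral in (6) is therefore at least
$$\frac{1-m}{32eL}\cdot\frac{(hd)^2}{\|x\|^2+hd}, \tag{7}$$
which is at least $8L$. ∎

**Proof of Lemma 3.** Write the proposal from $x$ as $x'+\sqrt hZ$, where $x'$ is its mean. If $h\le1$ then $\|x'\|\le\|x\|$, because $\nabla V(x)=\big(\int_0^1\nabla^2V(tx)\,dt\big)x$.

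With probability at least $1-d^{-2}$, each of the first $d^{3/2}$ iterations has $\langle x',Z\rangle\le\sqrt{8L}\|x'\|$ and $\|Z\|^2\le2d$. An accepted move with $h\le1$ then increases the squared norm by at most $2\sqrt{8Lh}\|x\|+2hd$.

Let $r=\max_{i\le n}\|X_i\|$. Summing these increases and using Cauchy–Schwarz,
$$r^2\le\|X_0\|^2+2r\sqrt{8LnT_n}+2dT_n\le\|X_0\|^2+r^2/2+(16Ln+2d)T_n .\qquad∎$$

**Proof of Theorem 4.** Put $D=d/(8KL^2)$ and $n_*=\lfloor\frac12(D/16)^{\gamma_k}\rfloor$. Then $2\le n_*\le d/(8L)$. With probability at least $1-2d^{-2}$, the conclusion of Lemma 3 holds and no proposal covered by Lemma 2 is accepted up to time $n_*$. On this event we show by induction that
$$T_n\le1/32\quad\text{and}\quad\|X_n\|^2\le8dT_n\le d/4\qquad(n\le n_*). \tag{8}$$

Suppose that (8) holds before time $n$. If a variance $h$ is accepted at a time $i\le n$, then for either type of proposal
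$$(hd)^2<KL^2(8dT_{i-1}+hd)\le8KL^2d\,T_i .$$
That is, $Dh^2\le T_i$.

Let $\eta_1<\cdots<\eta_r$, with $r\le k$, be the successive record values among the variances accepted up to time $n$. Put $z_j=D\eta_j$. Applying $Dh^2\le T_i$ at the record times gives
$$z_1\le1,\qquad z_{j+1}^2\le n_*z_j+z_{j+1}.$$
So either $z_{j+1}\le2\le(2n_*)^{1/2}$, or $z_{j+1}^2\le2n_*z_j$. It follows that $z_j\le(2n_*)^{1-2^{1-j}}$ for all $j$. Therefore
$$T_n\le n_*\eta_r\le\frac{(2n_*)^{1/\gamma_k}}{2D}\le\frac1{32}.$$
Lemma 3 now gives the rest of (8) at time $n$.

By Lemma 1, the total variation distance is at least $1-2d^{-2}-e^{-cd}$ for all $n\le n_*$. ∎

**Proof of Corollary 5.** (a) At $x=0$ we have $w=0$ in (6), and $v'\ge hd/4$ with probability at least $1-e^{-cd}$. In that case (6) and (7) give
$$A_h\le-\min\{(1-m)hd/(32eL),\ m^2d/16\}.$$
A union bound over the iterations finishes the proof.

(b) Work on the event that the conclusion of Lemma 3 holds and no proposal covered by Lemma 2 is accepted in the first $c'd/L^4$ iterations. Until a Langevin proposal is accepted, induction gives $T_n\le nKL^2/d$ and $\|X_n\|^2\le8c'Kd/L^2\le d/4$. If $16c'K^2\le\ell^4$, every Langevin proposal from such a state falls under Lemma 2(b), so none is accepted. Now apply Lemma 1. ∎

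**Facts about the diffusion.** Let $\mathcal L=\frac12(\Delta-\nabla V\cdot\nabla)$ be the generator. Norms $\|\cdot\|_p$ and inner products of functions are taken with respect to $\pi$. We use the following standard facts (see Bakry, Gentil and Ledoux, 2014).

The diffusion is reversible, and $S_t$ preserves regular functions. Two solutions driven by the same Brownian motion do not move apart, so $\|\nabla S_t\phi\|^2\le S_t\|\nabla\phi\|^2$. Hypercontractivity and the spectral gap take the form
$$\|S_t\phi\|_2\le\|\phi\|_{1+e^{-mt}},\qquad\text{and}\qquad \|S_t\phi\|_2\le e^{-mt/2}\|\phi\|_2\ \text{ if }\textstyle\int\phi\,d\pi=0 . \tag{9}$$
A continuous local martingale $M$ started at zero satisfies
$$\mathbf P\big(\sup|M|\ge a,\ \langle M\rangle\le b\big)\le2e^{-a^2/(2b)}. \tag{10}$$

Let $h\le1/(L\sqrt d)$ and $B^*=\sup_{t\le h}\|B_t\|$. Doob's $L^2$ inequality gives $\mathbf E\exp(B^{*2}/(4h))\le4\cdot2^{d/2}\le e^{d/2}$. Hence $B^*\le2\sqrt{hd}$ except with probability $e^{-d/2}$. The equation for $Y$ gives
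$$\sup_{t\le h}\|Y_t-Y_0\|\le h\|Y_0\|+2B^* . \tag{11}$$
This is at most $6\sqrt{hd}$ when $\|Y_0\|\le2d^{3/4}$ and $B^*\le2\sqrt{hd}$.

**Proof of Lemma 6.** Start $Y$ at $x$, and put
$$M=\tfrac12\int_0^h\langle\nabla V(Y_t)-\nabla V(x),dB_t\rangle,\qquad\mathcal Z=e^{M-\langle M\rangle/2}.$$
By (11), $\langle M\rangle\le h^2d/2+2hB^{*2}$. Jensen's inequality then gives $\mathbf Ee^{6\langle M\rangle}\le e^{27h^2d}\le4$. So Girsanov's theorem applies, and
$$q_h(x,Y_h)/s_h(x,Y_h)=\mathbf E[\mathcal Z\mid Y_h].$$

Part (a) follows from $\mathbf E\mathcal Z^2\le(\mathbf Ee^{4M-8\langle M\rangle})^{1/2}(\mathbf Ee^{6\langle M\rangle})^{1/2}\le2$.

For (b), we have $\langle M\rangle\le9/L^2$ except with probability $e^{-d/2}$. So $\mathbf P(\mathcal Z<e^{-1/2})\le\zeta$ by (10). If $\mathbf E[\mathcal Z\mid Y_h]<e^{-1}$, then $\mathbf P(\mathcal Z<e^{-1/2}\mid Y_h)\ge1-e^{-1/2}$. Hence $q_h<e^{-1}s_h$ at $(x,Y_h)$ with probability at most $\zeta$. Off this event, $p_h<e^{-2}s_h$ forces $A_h<-1$.

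For (c), equation (1) gives
$$|A_h(x,y)|\le\tfrac12\|y-x\|^2+\tfrac h8\|y-x\|\,(2\|x\|+\|y-x\|).$$
This is below $1$ when $\|y-x\|\le6\sqrt{hd}\le6/\sqrt L$. Now use (b) and (11). ∎

**Proof of Lemma 7.** Let $Y_0\sim f\pi$. Write
$$\psi_t=\log S_tf,\qquad\sigma_t=\nabla\psi_t(Y_t),\qquad G_t=\nabla V(Y_t),\qquad\Sigma_t=\nabla^2V(Y_t).$$
Put $\mathcal I=\mathcal I(f)$ and $\delta=\mathcal I(f)-\mathcal I(S_hf)$.

*Step 1: time reversal.* Let $\hat Y_r=Y_{h-r}$. Under $\mathbf S_\pi$ this is again the Langevin diffusion. Our law has density $f(\hat Y_h)$ with respect to $\mathbf S_\pi$, with density process $S_{h-r}f(\hat Y_r)$ in the reversed filtration. By Girsanov's theorem,
$$d\hat Y_r=\big(-\tfrac12G_{h-r}+\sigma_{h-r}\big)dr+d\hat B_r ,$$
where $\hat B$ is a Brownian motion in that filtration.

Since $\partial_t\psi_t=\mathcal L\psi_t+\frac12\|\nabla\psi_t\|^2$, Itô's formula gives
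$$d\sigma_{h-r}=\tfrac12\Sigma_{h-r}\sigma_{h-r}\,dr+\nabla^2\psi_{h-r}(\hat Y_r)\,d\hat B_r .$$
As $\mathcal I(S_tf)=\mathbf E\|\sigma_t\|^2$, it follows that
$$-\frac{d}{dt}\mathcal I(S_tf)=\mathbf E\big[\langle\sigma_t,\Sigma_t\sigma_t\rangle+\|\nabla^2\psi_t(Y_t)\|_{HS}^2\big].$$
This calculation is valid on any time interval, which proves the monotonicity. The last two displays also give
$$\mathbf E\|\sigma_t\|^2\le\mathcal I,\qquad\mathbf E\|\sigma_t-\sigma_h\|^2\le2\delta+h^2\mathcal I/2\qquad(0\le t\le h). \tag{12}$$

*Step 2: a formula for the acceptance ratio.* Itô's formula in the two directions of time gives
$$V(Y_h)-V(Y_0)-\langle G_0,Y_h-Y_0\rangle=\int_0^h\langle G_t-G_0,dY_t\rangle+\tfrac12\int_0^h\Delta V(Y_t)\,dt,$$
$$V(Y_0)-V(Y_h)-\langle G_h,Y_0-Y_h\rangle=\int_0^h\langle G_{h-r}-G_h,d\hat Y_r\rangle+\tfrac12\int_0^h\Delta V(Y_t)\,dt .$$
Subtract the first from the second, so that the Laplacians cancel. Comparing with (1), we obtain
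$$2A_h(Y_0,Y_h)=\hat M-M+R-\Xi ,$$
where
$$M=\int_0^h\langle G_t-G_0,dB_t\rangle,\qquad\hat M=\int_0^h\langle G_{h-r}-G_h,d\hat B_r\rangle,$$
$$R=\tfrac12\int_0^h\big\langle G_h-G_0,\,G_t-\tfrac12(G_0+G_h)\big\rangle dt,\qquad\Xi=\int_0^h\langle G_h-G_t,\sigma_t\rangle\,dt .$$

Let $\mathcal G$ be the event $\{\sup_{t\le h}\|Y_t-Y_0\|\le6\sqrt{hd}\}$. On $\mathcal G$, each of $\langle M\rangle$, $\langle\hat M\rangle$ and $|R|$ is at most $Ch^2d\le C/L^2$. By (10),
$$\mathbf P\big(\mathcal G,\ A_h(Y_0,Y_h)<-\tfrac12\big)\le\mathbf P(\Xi>\tfrac12)+\zeta . \tag{13}$$

*Step 3: bounding $\Xi$.* Put $U_t=\int_t^h\Sigma_u\,dB_u$ and $\hat U_t=\int_0^{h-t}\Sigma_{h-r}\,d\hat B_r$. Applying Itô's formula to $\nabla V$ in both directions,
$$G_h-G_t=U_t+\int_t^h(\mathcal L\nabla V)(Y_u)\,du,\qquad G_t-G_h=\hat U_t+\int_t^h\big[(\mathcal L\nabla V)(Y_u)+\Sigma_u\sigma_u\big]du .$$
Subtracting removes the third derivatives of $V$. Thus $2\Xi=\Xi_1-\Xi_2-\Xi_3$, where
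$$\Xi_1=\int_0^h\big(\langle U_t,\sigma_t\rangle-\langle\hat U_t,\sigma_h\rangle\big)dt,\qquad\Xi_2=\int_0^h\langle\hat U_t,\sigma_t-\sigma_h\rangle\,dt,\qquad\Xi_3=\int_0^h\!\!\int_t^h\langle\Sigma_u\sigma_u,\sigma_t\rangle\,du\,dt .$$

The vector $\sigma_t$ is known at the start of the forward integral $U_t$. Likewise $\sigma_h$ is known at the start of the backward integral $\hat U_t$. So each inner product in $\Xi_1$ has second moment at most $h\mathcal I$, and $\mathbf E\,\Xi_1^2\le4h^3\mathcal I$. Also $\mathbf E|\Xi_3|\le h^2\mathcal I/2$.

For $\Xi_2$, note that $r\mapsto\|\hat U_{h-r}\|^2$ is a martingale plus a term bounded by $hd$. Until this squared norm reaches $2hd$, the martingale has quadratic variation at most $8h^2d$. By (10), $\sup_t\|\hat U_t\|^2\le2hd$ except with probability $2e^{-d/16}$. When this bound holds,
$$\Xi_2^2\le2h^2d\int_0^h\|\sigma_t-\sigma_h\|^2dt .$$
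Markov's inequality, (12) and $h^3d\le1$ now yield
$$\mathbf P(\Xi>\tfrac12)\le C(h^2\mathcal I+h^3d\,\delta)+\zeta . \tag{14}$$

*Step 4: from $f\pi$ to $\mu$.* Couple $Y_0'\sim\mu$ optimally with $Y_0$, and drive both diffusions by $B$. Differentiating (1) gives $\|\nabla_yA_h\|\le\|y-x\|+h\|y\|/4$, and similarly in $x$. So $A_h$ is $C\sqrt{hd}$-Lipschitz on the convex set
$$\{(x,y):\ \|x\|\le2d^{3/4},\ \|y-x\|\le6\sqrt{hd}\}.$$

Let $c_0\le1$ be a small absolute constant. Suppose that $Y_0'\in\mathbb B$, $B^*\le2\sqrt{hd}$ and $\|Y_0-Y_0'\|\le c_0/\sqrt{hd}$. By (11), the event $\mathcal G$ occurs, and both $(Y_0,Y_h)$ and $(Y_0',Y_h')$ lie in this set. Since $\|Y_h-Y_h'\|\le\|Y_0-Y_0'\|$, the two values of $A_h$ differ by at most $1/2$. Hence, by Lemma 6(b),
$$\int\beta_h\,d\mu\le\mathbf P\big(\mathcal G,\ A_h(Y_0,Y_h)<-\tfrac12\big)+c_0^{-2}hd\,\mathcal W_2^2(\mu,f\pi)+\zeta .$$
Combining this with (13) and (14) completes the proof. ∎

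**Proof of Lemma 8.** Let $\mathbf Q$ be a path law with a bounded density $\Phi(Y_0,Y_{t_1},\ldots,Y_{t_n})$ with respect to $\mathbf S_\pi$. Let $f_t\pi$ be its marginal at time $t$, and put
$$a=\mathrm{Ent}(f_0),\qquad b=\mathrm{KL}(\mathbf Q\,|\,\mathbf S_\pi)-a .$$
We shall prove that
$$\sum_{i=1}^n\mathbf E_{\mathbf Q}\,\beta_h(Y_{t_i})\le n\zeta+C\frac{h^2}{h'}(d+a+hd\,b). \tag{15}$$

To deduce the lemma, let $\mathbf Q$ be $\mathbf S_\nu$ conditioned on the event in its statement. Then $f_0\le e^{H+J}$, so $a\le H+J$. The chain rule for relative entropy gives $b\le\mathrm{KL}(\mathbf Q\,|\,\mathbf S_\nu)=J$. The left side of (15) is at least $n/2$. Since $\zeta\le1/4$ and $hd\ge1$, the lemma follows.

Both sides of (15) are continuous under bounded almost sure convergence of $\Phi$. So we may take $\Phi$ regular. By Girsanov's theorem, under $\mathbf Q$,
$$dY_t=\big(-\tfrac12\nabla V(Y_t)+u_t\big)dt+dB_t',$$
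where $B'$ is a Brownian motion and $u$ is bounded and adapted. The function $\epsilon(t)=\mathbf E_{\mathbf Q}\|u_t\|^2$ satisfies $\int_0^\infty\epsilon(t)\,dt=2b$.

By reversibility, $f_t(x)$ is the expectation of $\Phi$ along two independent diffusions from $x$, one for the past and one for the future. Thus $f_t$ is regular and continuous in $t$. Between the $t_i$ it is continuously differentiable in $t$, with $\partial_tf_t$ of at most linear growth. This justifies the differentiations below.

*Step 1: two dissipation bounds.* Fix $s\ge0$ and let $g=S_s\log S_sf_t$. Symmetry of $S_s$ gives
$$\int f_t\langle\nabla\log f_t,\nabla g\rangle\,d\pi=-2\int f_t\,\mathcal Lg\,d\pi=\mathcal I(S_sf_t).$$
Also $\int f_t\|\nabla g\|^2d\pi\le\int f_t\,S_s\|\nabla\log S_sf_t\|^2d\pi=\mathcal I(S_sf_t)$. Expanding the square, we find
$$\int f_t\,\|\nabla\log f_t-\nabla g\|^2d\pi\le\mathcal I(f_t)-\mathcal I(S_sf_t). \tag{16}$$
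Further, by Itô's formula,
$$\frac d{dt}\mathrm{Ent}(S_sf_t)=\int g\,\partial_tf_t\,d\pi=-\tfrac12\mathcal I(S_sf_t)+\mathbf E_{\mathbf Q}\langle u_t,\nabla g(Y_t)\rangle . \tag{17}$$
With $s=0$, the right side is at most $-\mathcal I(f_t)/4+\epsilon(t)$. Hence
$$\int_0^\infty\mathcal I(f_t)\,dt\le4a+8b. \tag{18}$$

Now put
$$\Gamma(t)=\mathrm{Ent}(f_t)-\mathrm{Ent}(S_{2h}f_t),\qquad\delta(t)=\mathcal I(f_t)-\mathcal I(S_{2h}f_t).$$
Subtract (17) with $s=2h$ from (17) with $s=0$, and use (16). This gives
$$\Gamma'\le-\delta/2+\sqrt{\epsilon\,\delta}\le-\delta/4+\epsilon .$$
Also $0\le\Gamma(t)=\frac12\int_0^{2h}\mathcal I(S_sf_t)\,ds\le h\,\mathcal I(f_t)$.

Let $\tau=h^2d$. By (18), some $t_*\le\tau$ has $\mathcal I(f_{t_*})\le(4a+8b)/\tau$. Integrating from $t_*$,
$$\int_\tau^\infty\delta(t)\,dt\le\frac{16a+32b}{hd}+8b . \tag{19}$$

*Step 2: summing over the times.* At most $\tau/h'+2\le3h^2d/h'$ of the $t_i$ are below $\tau+h'$. We bound those terms of (15) by $1$.

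For each other $t_i$, and each $r\in[0,h']$, apply Lemma 7 with $\mu=f_{t_i}\pi$ and $f=S_rf_{t_i-r}$. Monotonicity of the Fisher information gives
$$\mathcal I(f)\le\mathcal I(f_{t_i-r}),\qquad\mathcal I(f)-\mathcal I(S_hf)\le\delta(t_i-r).$$
Run an unperturbed diffusion from $Y_{t_i-r}$, driven by $B'$. At time $t_i$ it has law $f\pi$. By convexity of $V$, its distance from $Y_{t_i}$ is at most $\int_{t_i-r}^{t_i}\|u_t\|\,dt$. So
$$\mathcal W_2^2(\mu,f\pi)\le h'\int_{t_i-h'}^{t_i}\epsilon(t)\,dt .$$

Average over $r$ and sum over $i$. The intervals $(t_i-h',t_i)$ are disjoint, so these terms contribute at most
$$n\zeta+C\Big\{\frac{h^2}{h'}\int_0^\infty\mathcal I(f_t)\,dt+\frac{h^3d}{h'}\int_\tau^\infty\delta(t)\,dt+2hd\,h'b\Big\}.$$
Now (18), (19), $hd\ge1$ and $h'\le h$ give (15). ∎

**Proof of Lemma 9.** We have $N\le2dL^3$ and $T_N\le Nh_k\le2L^2$. By Lemma 3, the event $\Omega=\{X_0,\ldots,X_N\in\mathbb B\}$ has probability at least $1-d^{-2}$.

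*Step 1: comparison with the diffusion.* Condition on which component of the mixture (3) is selected at each iteration. Fix a non-empty set $\omega$ of iterations at which a proposal is made, and let $\eta_0,\ldots,\eta_r$ be their variances in order. Put
$$\nu=Q_{\eta_0}(x_0,\cdot),\qquad\tau_0=0,\qquad\tau_i=\eta_1+\cdots+\eta_i .$$
Let $\Omega_\omega$ be the event that $\Omega$ occurs and that the accepted iterations are exactly those in $\omega$. On this event, call the accepted states $W_0,\ldots,W_r$.

Acceptance and rejection probabilities are at most $1$. So the law of $(W_i)$, restricted to $\Omega_\omega$, is dominated by $\nu(dw_0)\prod_{i=1}^rq_{\eta_i}(w_{i-1},w_i)\,dw_i$ on $\mathbb B^{r+1}$. By Cauchy–Schwarz and Lemma 6(a), every measurable set $E$ satisfies
$$\mathbf P\big(\Omega_\omega,\ (W_i)_i\in E\big)\le2^{N/2}\,\mathbf S_\nu\big((Y_{\tau_i})_i\in E\big)^{1/2}. \tag{20}$$

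Let $x'$ be the mean of $\nu$. Then $V(z)\le\|z-x'\|^2+\|x_0\|^2$, and $\int e^{-V}\le\int e^{-m\|z\|^2/2}dz$. Therefore
$$d\nu/d\pi\le(mh_1)^{-d/2}e^{\|x_0\|^2}\le e^H,\qquad H=2dL .$$

*Step 2: many moves are accepted at the largest usable variance.* Define the *level* of $x$ to be the largest $j$ with $\beta_{h_j}(x)\le1/2$. It exists by Lemma 6(c). An iteration is a *success of level $j$* if it starts from a state of level $j$, selects $P_{h_j}$, and accepts.

From any state in $\mathbb B$, the unconditioned chain has a success with probability at least $1/(4e^2k)\ge1/(30k)$. By comparison with a binomial variable, the probability that $\Omega$ occurs with fewer than $N/(60k)$ successes is at most $e^{-N/(240k)}$. On the rest of $\Omega$, some level has at least $n+1$ successes, where
$$n=\lceil N/(60k^2)\rceil-1\ge N/(61k^2).$$

*Step 3: that level is $k$.* Suppose that a level $j<k$ has $n+1$ successes. Discard the first, which may start from $x_0$. There remain $n$ indices $i$ with $\eta_{i+1}=h_j$ and $\beta_{h_{j+1}}(W_i)>1/2$. The corresponding times $\tau_i$ are at least $h_j$ apart.

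Fix $\omega$, $j$ and these indices. Apply Lemma 8 with $h=h_{j+1}$ and $h'=h_j$. By (4), the corresponding event for the diffusion has probability $e^{-J}$, where
$$n\le C(3\Lambda+J/L^2).$$
Since $k\le\log_2L+1$, we get $J\ge cL^2N/k^2\ge10N$.

There are at most $k4^N$ choices of $\omega$, $j$ and the indices. By (20), the probability that $\Omega$ occurs and some level $j<k$ has $n+1$ successes is at most
$$k\,4^N2^{N/2}e^{-5N}\le e^{-N}.$$

*Step 4: the density bound.* Let $\mu'$ be the law of $X_N$, restricted to the event that $\Omega$ occurs and at least $n+1$ proposals of variance $h_k$ are accepted. Its mass is at least $1-d^{-2}-e^{-N/(240k)}-e^{-N}$.

Every $\omega$ contributing to $\mu'$ has $\tau_r\ge nh_k\ge L^2/(61k^2)$. By (9), the density of $\nu S_{\tau_r}$ has $L^2(\pi)$ norm at most $\exp(He^{-m\tau_r})\le e$. Sum (20) over $\omega$ and average over the selected components. For every measurable $A$, this gives
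$$\mu'(A)\le2^{3N/2}\big(e\,\pi(A)^{1/2}\big)^{1/2}\le4^N\pi(A)^{1/4}.$$

The set where $d\mu'/d\pi>8^{4N}$ has $\pi$-measure at most $8^{-4N}$. So it has $\mu'$-measure at most $2^{-N}$. Remove this set and normalise. The result is within $2d^{-2}$ of $\bar P^N(x_0,\cdot)$, and its density is at most $2\cdot8^{4N}\le e^{9N}$. ∎

**Proof of Lemma 10.** For a reversible kernel $P$, write
$$\mathcal E_P(\phi)=\langle\phi,\phi-P\phi\rangle=\tfrac12\iint(\phi(x)-\phi(y))^2\,\pi(dx)P(x,dy).$$
Let $\mathcal D_j=\mathcal E_{S_{h_j}}$ and $\mathcal R(\phi)=\zeta\|\phi\|_2^2+\int_{\mathbb B^c}\phi^2d\pi$.

*Step 1: comparing Dirichlet forms.* By reversibility, the set $\{(x,y):p_h(x,y)<e^{-2}s_h(x,y)\}$ is symmetric. On this set use $\frac12(\phi(x)-\phi(y))^2\le\phi(x)^2+\phi(y)^2$. We obtain
$$\mathcal D_j(\phi)\le e^2\mathcal E_{P_{h_j}}(\phi)+2\int(\beta_{h_j}+\mathbf 1_{\mathbb B^c})\,\phi^2d\pi . \tag{21}$$

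Let $h=h_{j+1}$ and $\chi\in C_c^\infty$. Apply Lemma 7 with $f\propto\chi^2+\varepsilon$ and $\mu=f\pi$, and let $\varepsilon\downarrow0$. As $h^2\le h^3d$,
$$\int\beta_h\chi^2d\pi\le Ch^3d\int\|\nabla\chi\|^2d\pi+\zeta\|\chi\|_2^2 .$$
By density this extends to $\chi\in H^1(\pi)$.

Take $\chi=S_{h_j}\phi$. The spectral theorem gives
$$\|\phi-\chi\|_2^2\le\mathcal D_j(\phi),\qquad\int\|\nabla\chi\|^2d\pi\le2\mathcal D_j(\phi)/h_j .$$
With the last relation in (4), we conclude that $\int\beta_{h_{j+1}}\phi^2d\pi\le C\mathcal D_j(\phi)+2\zeta\|\phi\|_2^2$.

Insert this in (21) and iterate, using Lemma 6(c) for $j=1$. The result is
$$\mathcal D_k(\phi)\le C^k\big(\mathcal E_{\bar P}(\phi)+\mathcal R(\phi)\big). \tag{22}$$

*Step 2: decay in $L^2$.* Let $\phi_n=\bar P^n(d\mu/d\pi-1)$ and $y_n=\log(\|\phi_n\|_2^2/4)$. Each $\phi_n$ has mean zero, with $\|\phi_n\|_1\le2$ and $\|\phi_n\|_\infty\le e^{9N}$.

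Put $\theta=\tanh(mh_k/4)\ge m/(5\Lambda L)$. By (9) and Hölder's inequality,
$$\langle\phi_n,S_{h_k}\phi_n\rangle=\|S_{h_k/2}\phi_n\|_2^2\le\|\phi_n\|_1^{2\theta}\|\phi_n\|_2^{2-2\theta}\le e^{-\theta y_n}\|\phi_n\|_2^2 .$$
The spectral gap bounds the same quantity by $e^{-\theta}\|\phi_n\|_2^2$. Hence
$$\mathcal D_k(\phi_n)\ge\tfrac12\min\{1,\theta\max(1,y_n)\}\,\|\phi_n\|_2^2 . \tag{23}$$

Since $m\|x\|^2/2\le V(x)\le\|x\|^2/2$, we have $\pi(\mathbb B^c)\le(2/m)^{d/2}\exp(-md^{3/2}/4)$. As $N\le2dL^3$, this gives $\int_{\mathbb B^c}\phi_n^2d\pi\le e^{-d}$. So while $\|\phi_n\|_2\ge1/d$, the term $C^k\mathcal R(\phi_n)$ in (22) is at most half the right side of (23).

The kernel $\bar P$ is lazy, so $\|\phi_{n+1}\|_2^2\le\|\phi_n\|_2^2-\mathcal E_{\bar P}(\phi_n)$. Therefore, while $\|\phi_n\|_2\ge1/d$,
$$y_{n+1}\le y_n-C^{-k}\min\{1,\theta\max(1,y_n)\}.$$

Initially $y_0\le18N$. Consider in turn the ranges $y\ge1/\theta$, $1\le y<1/\theta$ and $y<1$. We find that $\|\phi_n\|_2\le1/d$ after at most
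$$3+C^k\big\{18N+\theta^{-1}(\log\theta^{-1}+2L+3)\big\}$$
iterations. This is at most $C^k\Lambda L^3$ after enlarging $C$. Finally, the total variation distance is at most $\|\phi_n\|_2/2$, and it is non-increasing in $n$. ∎

**Proof of Theorem 11.** For $V$ satisfying the extra smoothness assumption, combine Lemmas 9 and 10.

For general $V\in\mathcal V_m$, convolve with a smooth compactly supported mollifier, move the minimum to the origin, and subtract the minimum value. This gives members of $\mathcal V_m$ with bounded derivatives of every order $p\ge2$. They converge to $V$ locally uniformly, together with their gradients.

By Scheffé's lemma, the targets converge in total variation, and so do the one-step kernels from each state. By induction and dominated convergence, the same holds for the $n$-step laws from $x_0$. The bound therefore passes to the limit. ∎

**Proof of Corollary 12.** Theorem 11 and (5) give $k(d)\le\lceil\log_2L\rceil$ when $A$ is large enough. Conversely, for $k=k(d)$, Theorem 4 and (5) require
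$$c_mL^{-2}\exp\big(L/(2^{k+1}-2)\big)\le L^A .$$
So $2^{k+1}\ge L/((A+3)\log L)$ for large $d$, and $k(d)\ge(1-o(1))\log_2L$. ∎
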